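# DeepWalk at Convergence on Block Models: Collapse on the Line and Spreading on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on the DeepWalk objective is known to recover any fixed number $K$ of communities in a Stochastic Block Model (SBM) from a one-dimensional embedding, provided it is stopped while its dynamics are still linear. We determine what happens when it is allowed to finish. The iterates converge, and the communities merge: for any fixed ratio of edge probabilities and all large $K$, the limit has at most seven clusters. As $K$ grows, all but three communities settle on four points, whose positions and masses follow an explicit universal law. Two of these points hold 99.5% of the graph. In dimensions three and higher, with a sufficiently long window, the objective favors a different geometry. Its minimizers lie essentially on a sphere, although no normalization is imposed, and only a bounded number of communities can share a location.

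## 1 Introduction

DeepWalk (Perozzi et al., 2014) assigns vectors to the vertices of a graph by fitting a softmax model to the co-occurrence counts of short random walks. The dimension $d$ is chosen by the user. On a large network it can be much smaller than the number of communities, so the model cannot represent even the expected co-occurrences.

Little of the theory covers this situation. One line of work replaces training by a spectral decomposition (Qiu et al., 2018; Zhang and Tang, 2021; Barot et al., 2021). A second line studies minimizers of the loss. Harker and Bhaskara (2023) treat two blocks. Davison et al. (2024) treat norm-constrained minimizers of the negative sampling loss, in a dimension large enough to represent the optimal block matrix.

A third line follows the optimization itself. Harker and Bhaskara (2024) start gradient descent from a random vector of norm $n^{-2/3}$ and stop when the norm reaches $n^{-1/2}$. Up to that time the update is nearly linear. They conclude that a *single* coordinate recovers any fixed number of communities. For small initializations, later work establishes alignment with a fixed low-rank subspace, motivated by negative sampling (*On the Optimization Trajectory of DeepWalk Embeddings*, 2026).

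A trained embedding, however, has norm of order $\sqrt n$. Essentially all of the decrease in the loss occurs after the stopping time above. This leaves a basic question open: *when there are more communities than dimensions, what does DeepWalk converge to?*

### 1.1 Our Results

We use the symmetric SBM with $K$ blocks and edge probabilities $p>q\ge n^{\rho-1}$, for any fixed $\rho>0$. Our main result concerns the algorithm of Harker and Bhaskara (2024) with its stopping rule removed.

**Theorem 1.1 (Informal).** *Fix the ratio $p/q$ and let $K$ be large. With high probability, one-dimensional DeepWalk converges, and every vertex ends within $o(1)$ of one of at most seven points. Four of these points hold all but at most three communities. As $K\to\infty$, the standardized embedding has the limit law*

$$
\mu^*:\qquad \pm\sqrt{6-\sqrt{51/2}}\ \text{ with mass }\ \tfrac14+\tfrac{5}{2\sqrt{102}}\ \text{ each},\qquad \pm\sqrt{6+\sqrt{51/2}}\ \text{ with mass }\ \tfrac14-\tfrac{5}{2\sqrt{102}}\ \text{ each}.
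$$

Numerically, the points are $\pm0.975$ and $\pm3.324$, and the inner pair has mass $0.995$. The law does not depend on $p$, $q$, the walk length or the window. The formal statement is Corollary 3.9. Theorem 3.10 shows that merging also occurs for much stronger communities, with $p/q$ of order $K$.

Thus one-dimensional recovery is transient, and early stopping is necessary for it. Overfitting is not the cause, since the merging is already forced by the expected co-occurrence matrix.

In higher dimensions the objective prefers to keep the communities apart.

**Theorem 1.2 (Informal).** *Fix $d\ge3$, and let the window be a sufficiently large multiple of $p/q$. For large $K$, every minimizer of the expected objective places the communities almost exactly on a sphere, up to the symmetries of the loss. Every cap of angular radius $K^{-1/(d-1)}$ contains $O_d(1)$ of them.*

The formal statement is Theorem 3.11. By volume, this radius is optimal up to a constant.

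**Techniques.** We first show that the trajectory remains nearly constant on each block *for all time*. This reduces the problem to $K$ particles. At a critical point, the particles are zeros of one analytic function, whose derivatives are governed by the moments of the embedding. Eight zeros would force the moments of orders $3,\dots,8$ to be close to
$$0,\quad \tfrac32,\quad 0,\quad \tfrac{15}2,\quad 0,\quad -\tfrac{105}{8}.$$
An eighth moment cannot be negative, so there are at most seven zeros. Second-order conditions then identify the limit as the Gauss quadrature rule for the first seven moments.

**Related ideas.** Proving that an optimal distribution is discrete by counting zeros of an analytic function goes back to work on channel capacity (Smith, 1971). The moment arguments are in the tradition of Karlin and Studden (1966). Our analysis of the initial phase adapts the linearization of Harker and Bhaskara (2024), and we use the approximate conservation of balance from Du et al. (2018).

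Uniformity on the sphere is known for related losses under norm constraints (Wang and Isola, 2020; Lu and Steinerberger, 2020). Here the sphere is part of the conclusion. Classes are known to merge under class imbalance (Fang et al., 2021), and tied embeddings can lose information in every dimension (Chuang and Chaintreau, 2025). Our communities are balanced and our embeddings are untied.

**Scope.** We let $n\to\infty$ before $K\to\infty$. The collapse concerns the embedding at any fixed precision, and we make no claim about its $o(1)$ fluctuations. Theorem 1.2 describes minimizers; we do not prove that gradient descent finds them. The case $d=2$ remains open.

## 2 Background

### 2.1 Basic Notation

For a finite list $v$, we write $\mathbb E v$ for its average, with a subscript when the index needs to be specified. We set $\|v\|_r=(\mathbb E|v|^r)^{1/r}$ and write $|\cdot|$ for the unnormalized Euclidean norm. For a matrix, $\|\cdot\|_r$ is the induced operator norm. The all-ones matrix is $J$. Positive constants $c,C$ may change from line to line.

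A point is *critical* for a function if the gradient vanishes there. It is *stable* if, in addition, the Hessian is positive semidefinite.

### 2.2 The DeepWalk Algorithm

Let $P$ be the transition matrix of the graph and $\pi$ its degree distribution. We use stationary walks of length $L$ and a window $T<L$. As in Harker and Bhaskara (2024), we take the co-occurrence matrix in the limit of many walks. Scaled to have total mass $n$, it is
$$
\mathbf C=n\sum_{t=1}^T\omega_t\operatorname{diag}(\pi)P^t,\qquad \omega_t=\frac{L-t}{\sum_{s=1}^T(L-s)}.
$$
This matrix is symmetric, with row sums $b_i=n\pi_i$. Up to a positive factor and an additive constant, the DeepWalk objective for node vectors $x_i$ and context vectors $y_j$ in $\mathbb R^d$ is
$$
\mathcal L(x,y)=\sum_i b_i\log\mathbb E_j e^{\langle x_i,y_j\rangle}-\sum_{i,j}\mathbf C_{ij}\langle x_i,y_j\rangle .
$$
It is unchanged by translating all $y_j$. It is also unchanged by $(x_i,y_i)\mapsto(Gx_i,G^{-\top}y_i)$ for invertible $G$.

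### 2.3 Stochastic Block Models

The vertices are split into equal blocks $V_1,\dots,V_K$, where $K\ge2$. Edges are independent, with probability $p$ inside a block and $q$ between blocks. We keep $K,L,T$ and $p/q>1$ fixed as $n\to\infty$. We assume $q\ge n^{\rho-1}$ for a fixed $\rho\in(0,1)$.

The model enters our analysis through the parameter
$$
\theta=\sum_{t=1}^T\omega_t\lambda^t\in(0,1),\qquad \lambda=\frac{p-q}{p+(K-1)q}.
$$
Since $\omega_t\le2/T$ and $\lambda/(1-\lambda)=(p-q)/(Kq)$,
$$
K\theta\le\frac{2}{T}\cdot\frac{p-q}{q}. \tag{1}
$$

## 3 Analysis

The analysis has four parts. We reduce the dynamics to an objective on $K$ particles, derive an equation for its stable points, and count the solutions of that equation. We then turn to higher dimensions.

### 3.1 Co-occurrence Structure and Algorithm

Let $\Pi$ be the matrix that averages over each block. The co-occurrence matrix of the expected graph is $\overline{\mathbf C}=\theta\Pi+(1-\theta)J/n$. Put $\varepsilon=\sqrt{n^{-\rho}\log n}$.

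**Lemma 3.1.** *With high probability, $\max_i|b_i-1|=O(\varepsilon)$, and $\mathbf E=\mathbf C-\overline{\mathbf C}$ satisfies*
$$\|\mathbf E\Pi\|_\infty=O(\varepsilon),\qquad \|\mathbf E\|_r=O(\varepsilon^{2/r})\quad(2\le r\le\infty).$$

The proof is in Appendix A.1. For a block-constant embedding, replacing $\mathbf C$ by $\overline{\mathbf C}$ turns $\mathcal L/n$ into
$$
F(x,y)=\mathbb E_k\Big[\log\mathbb E_l\,e^{z_{kl}}-\theta z_{kk}\Big],\qquad z_{kl}=\langle x_k,\,y_l-\mathbb Ey\rangle,\quad k,l\in[K].
$$

**Lemma 3.2.** *We have $F\ge(1-\theta)K^{-2}\max_{k,l}|z_{kl}|-\log K$.*

*Proof.* The $k$th term is at least $(1-\theta)\max_l z_{kl}-\log K$. Since $\sum_lz_{kl}=0$, we have $\max_lz_{kl}\ge\max_l|z_{kl}|/K$. ∎

Until Section 3.4 we take $d=1$ and study the following procedure.

> **Algorithm 1: DeepWalk gradient descent without a stopping rule**
>
> **Initialize:** draw $w_0=(x,y)$ uniformly from the Euclidean ball of radius $n^{-2/3}$ in $\mathbb R^{2n}$.
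>
> **Repeat:** $w_{t+1}=w_t-\eta\nabla\mathcal L(w_t)$.

**Theorem 3.3 (Convergence).** *There are $\eta_0,\gamma,R_0>0$, depending only on $K$ and $\theta$, such that the following holds with high probability for each fixed $\eta\in(0,\eta_0]$. Algorithm 1 converges to a limit $(x^\infty,y^\infty)$. Moreover, $F$ has a stable point $(x,y)$, with entries bounded by $R_0$ and $F(x,y)\le-\gamma$, for which*
$$\max_k\max_{i\in V_k}\big(|x_i^\infty-x_k|+|y_i^\infty-y_k|\big)=o(1).$$

The proof is in Appendix A.2. The bounds involving $R_0$ and $\gamma$ ensure that the spread of the limit is of constant order, so the $o(1)$ error is also small in relative terms.

### 3.2 An Equation for the Stable Points

Translate $y$ so that $\mathbb Ey=0$, and define
$$
\Lambda(s)=\log\mathbb E_l e^{sy_l},\qquad H(s)=\mathbb E_k e^{x_ks-\Lambda(x_k)},\qquad Q_{kl}=\frac1K e^{x_ky_l-\Lambda(x_k)}.
$$
Then $\Lambda\ge0$, and each row $Q_k$ is a probability vector. The critical point equations are
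$$
\Lambda'(x_k)=\theta y_k, \tag{2}
$$
$$
H'(y_k)=\theta x_k+(1-\theta)\mathbb Ex. \tag{3}
$$

We test stability by pulling two communities apart. Let $v=e_k-e_l$. Direct differentiation gives
$$
\begin{aligned}
\frac K2\frac{d^2}{ds^2}F(x+s\alpha v,\,y+s\beta v)\Big|_{s=0}
={}&\alpha^2\,\frac{\Lambda''(x_k)+\Lambda''(x_l)}2+\frac{\beta^2}2\sum_i x_i^2\operatorname{Var}_{Q_i}(v)-2\theta\alpha\beta\\
&+\alpha\beta\sum_i v_i\big[(Qv)_i+x_i\operatorname{Cov}_{Q_i}(y,v)\big].
\end{aligned}\tag{4}
$$
Call a value of $y$ *repeated* if at least two communities take it.

**Lemma 3.4.** *At a stable point, every repeated value $y_k$ satisfies $\Lambda''(x_k)H''(y_k)\ge\theta^2$. In particular, $y$ is not constant.*

*Proof.* If $y_k=y_l$, then $x_k=x_l$ by (3), and columns $k,l$ of $Q$ agree. Thus (4) equals $\alpha^2\Lambda''(x_k)+\beta^2H''(y_k)-2\theta\alpha\beta$. This must be nonnegative for all $\alpha,\beta$. A constant $y$ would give $\Lambda''=0$. ∎

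We may therefore *standardize* a stable point so that $\mathbb Ey=0$ and $\mathbb Ey^2=1$. Write
$$
m_j=\mathbb Ey^j,\qquad A_j=\mathbb E|y|^j,\qquad R=\max_k|y_k|,\qquad \delta=\theta R^2 .
$$
In the rest of this subsection we consider a sequence of standardized stable points with
$$
\theta\to0,\qquad K\theta\le\kappa, \tag{5}
$$
where $\kappa$ is an arbitrary constant. Implicit constants may depend on $\kappa$. The next lemma rules out distant outliers.

**Lemma 3.5.** *Under (5), $\delta\to0$, and $x_k=\theta y_k(1+O(\delta))$ uniformly in $k$.*

The proof is in Appendix B. Let $\psi$ be the inverse of $\Lambda'$. On $I=[\theta\min y,\theta\max y]$, define
$$
g(t)=\psi(t)-\frac{H'(t/\theta)-(1-\theta)\mathbb Ex}{\theta}.
$$
Equations (2) and (3), together with Lemma 3.4, say that
$$
g(\theta y_k)=0\ \text{ for all }k,\qquad g'(\theta y_k)\le0\ \text{ if }y_k\text{ is repeated}. \tag{6}
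$$

Define the target values
$$(m_3^*,\dots,m_8^*)=\big(0,\tfrac32,0,\tfrac{15}2,0,-\tfrac{105}8\big).$$
Say that the index $i$ is *matched* along the sequence if $m_i-m_i^*=o(A_i)$. For even $i$ we have $A_i=m_i\ge1$, so this is equivalent to $m_i\to m_i^*$. In particular, **the index 8 is never matched**.

**Lemma 3.6.** *Assume (5), let $2\le j\le7$, and suppose that all indices $3\le i\le j$ are matched. Then, uniformly on $I$,*
$$g^{(j)}(t)=2(m_{j+1}^*-m_{j+1})+o(A_{j+1}).$$

*Proof.* By Lemma 3.5, the $j$th derivative of $\theta^{-1}H'(t/\theta)$ is
$$
\mathbb E\big[(x/\theta)^{j+1}e^{xt/\theta-\Lambda(x)}\big]=m_{j+1}+O(\delta A_{j+1}).
$$

Next let $s=\psi(t)$. It lies between $\min x$ and $\max x$, so $|s|R=O(\delta)$. Tilting the law of $y$ by $e^{sy}$ therefore changes its $i$th moment by $O(\delta A_i)$. Expanding cumulants in moments and applying Hölder's inequality gives
$$\Lambda^{(i)}(s)=\Lambda^{(i)}(0)+O(\delta A_i),\qquad \Lambda^{(i)}(0)=O(A_i).$$

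By repeated differentiation of $\psi'=1/\Lambda''(\psi)$, the derivative $\psi^{(j)}$ is a linear combination of terms
$$(\Lambda'')^{-h}\prod_u\Lambda^{(i_u)},\qquad i_u\ge3,\quad \sum_u(i_u-2)=j-1.$$
Hölder's inequality for the probability weights $y_k^2/K$ gives $\prod_uA_{i_u}\le A_{j+1}$ whenever $\sum_u(i_u-2)\le j-1$. Since $\Lambda''(0)=1$, we conclude that
$$
g^{(j)}(t)=G_j+O(\delta A_{j+1}),\qquad G_j:=\psi^{(j)}(0)-m_{j+1}.
$$

Here $G_j$ equals $-2m_{j+1}$ plus a polynomial in $m_3,\dots,m_j$. By the same inequality, each monomial containing a matched odd moment is $o(A_{j+1})$. For even $j$, the symmetry $y\mapsto-y$ shows that every monomial of this polynomial is of that kind. This proves the lemma for even $j$.

For odd $j$, we may set the odd moments to zero. The cumulants are then
$$
k_4=m_4-3,\qquad k_6=m_6-15m_4+30,\qquad k_8=m_8-28m_6-35m_4^2+420m_4-630.
$$
Inverting the series $\Lambda'(s)=s+k_4s^3/3!+k_6s^5/5!+k_8s^7/7!+\cdots$ gives
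$$
\psi'''(0)=-k_4,\qquad \psi^{(5)}(0)=10k_4^2-k_6,\qquad \psi^{(7)}(0)=56k_4k_6-280k_4^3-k_8.
$$
Thus $G_3=3-2m_4$. At $m_4=3/2$ we get $G_5=15-2m_6$. At $m_4=3/2$ and $m_6=15/2$ we have $k_4=-3/2$, $k_6=15$ and $k_8=m_8-1155/4$, so
$$
G_7=-1260+945+\tfrac{1155}4-2m_8=-\tfrac{105}4-2m_8 .
$$
The matched even moments converge to these values, which completes the proof. ∎

### 3.3 The Limiting Embedding

**Theorem 3.7 (Seven points).** *For every $\kappa$ there is $\theta_0>0$ such that, if $\theta\le\theta_0$ and $K\theta\le\kappa$, every stable point of $F$ has at most seven distinct pairs $(x_k,y_k)$.*

*Proof.* Otherwise there is a sequence of counterexamples satisfying (5). Pass to a subsequence along which the bounded ratios $(m_i-m_i^*)/A_i$ converge for $3\le i\le8$. Let $j+1\le8$ be the first index that is not matched. By Lemma 3.6, eventually
$$
g^{(j)}\text{ has the strict sign of }m_{j+1}^*-m_{j+1}\text{ throughout }I. \tag{7}
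$$
By Rolle's theorem, $g$ has at most $j\le7$ zeros in $I$. By (6), $y$ takes at most seven values. Since $y_k$ determines $x_k$, this is a contradiction. ∎

We next locate these points. Under $\mu^*$, the variable $y^2$ has mean one and satisfies $y^4-12y^2+21/2=0$. Hence the first seven moments of $\mu^*$ are $0,1,m_3^*,\dots,m_7^*$.

**Theorem 3.8 (Four-point law).** *Consider standardized stable points with $K\to\infty$ and $K\theta\le\kappa$. The empirical laws of $y$ and $x/\theta$ converge to $\mu^*$. For large $K$ there are exactly four repeated values, and they converge to the atoms of $\mu^*$. At most three communities take other values.*

*Proof.* It suffices to find, inside any subsequence, a further subsequence with these properties. We may thus assume that (7) holds, where $j+1$ is the first unmatched index. We may also assume that the at most seven values converge in $[-\infty,\infty]$ and that their masses converge.

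Call a value *heavy* if its limiting mass is positive. Heavy values are repeated, and they are bounded because $m_2=1$. Their limits support the weak limit $\mu$. Whenever $A_h$ is bounded, all moments of order less than $h$ converge to those of $\mu$.

*Counting repeated values.* Let $a=\min y$ and $b=\max y$. Take a divided difference of $g$ in which some repeated values are double nodes and, optionally, $a$ and $b$ are simple nodes (all multiplied by $\theta$). Since $g$ vanishes at the nodes, the divided difference equals
$$
\sum_{z\text{ double}}\frac{g'(z)}{\prod_{z'\ne z}(z-z')},
$$
where the product counts multiplicity. With $h+1$ nodes in total, it also equals $g^{(h)}(\xi)/h!$ for some $\xi\in I$. Only the simple node $\theta b$ contributes a negative factor to a denominator. Thus (6) gives three rules:

1. If $g^{(2i+1)}>0$ on $I$, there are at most $i$ repeated values.
2. If $g^{(2i)}<0$ on $I$, there are at most $i-1$ repeated values other than $b$.
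3. If $g^{(2i+1)}<0$ on $I$, there are at most $i-1$ repeated values other than $a,b$.

We also use the following fact for $0\le i\le3$. A law whose moments agree with those of $\mu^*$ through order $2i$ has at least $i+1$ atoms. Otherwise, the square of a nonzero polynomial of degree at most $i$ would have zero $\mu^*$-integral.

Write $j=2i$ or $j=2i+1$, with $1\le i\le3$. In both cases $A_{2i}$ is bounded. So $\mu$ agrees with $\mu^*$ through order $2i-1$ and has at least $i$ atoms.

*The case $j=2i$.* After a reflection, assume $m_{2i+1}>0$. By (7) and rule 2, there are at most $i-1$ heavy values other than $b$. Therefore $b$ is heavy, and
$$
A_{2i+1}\le2b^{2i+1}-m_{2i+1} \tag{8}
$$
is bounded. Now $\mu$ agrees with $\mu^*$ through order $2i$, so it has at least $i+1$ atoms. There are only $i$ heavy values, a contradiction.

*The case $j=2i+1$.* Suppose $m_{2i+2}<m_{2i+2}^*$. Then $A_{2i+2}$ is bounded, so $\mu$ has at least $i+1$ atoms. This contradicts (7) and rule 1. Hence
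$$
m_{2i+2}>m_{2i+2}^*, \tag{9}
$$
and rule 3 applies. One endpoint, say $b$, must be heavy. Since $m_{2i+1}=o(A_{2i+1})$, inequality (8) again bounds $A_{2i+1}$. Thus $\mu$ has at least $i+1$ atoms, and both endpoints are heavy.

It follows that the supports are uniformly bounded and all moments converge. There are exactly $i+1$ repeated values, and $\mu$ has exactly $i+1$ atoms. Also, $\mu$ agrees with $\mu^*$ through order $2i+1$.

Let $f$ be the monic polynomial of degree $i+1$ vanishing on the atoms of $\mu$. If $i\le2$, then
$$
0<\int f^2\,d\mu^*-\int f^2\,d\mu=m^*_{2i+2}-\lim m_{2i+2},
$$
contrary to (9). So $i=3$. Now $f$ is orthogonal to every cubic in $L^2(\mu^*)$, and therefore vanishes on all four atoms of $\mu^*$. The two laws have the same atoms and the same first three moments, so $\mu=\mu^*$.

The remaining claims follow from Lemma 3.5 and Theorem 3.7. ∎

Combining these theorems with Theorem 3.3 and (1) gives our main result.

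**Corollary 3.9.** *Fix $p/q>1$, and suppose that $KT$ exceeds a constant depending only on $p/q$. For every sufficiently small fixed $\eta$, the following hold with high probability as $n\to\infty$.*

1. *Algorithm 1 converges, and each community lies uniformly within $o(1)$ of one of at most seven points.*
2. *Any clustering whose classes are a fixed positive distance apart in the limit embedding has at most seven classes. It therefore labels at most a $7/K$ fraction of the vertices correctly.*
3. *For any $\zeta>0$ and $K\ge K_0(p/q,\zeta)$, four of the points hold at least $K-3$ communities. Their standardized positions and their masses are within $\zeta$ of those of $\mu^*$.*

A fixed ratio $p/q$ gives $\theta=O(1/K)$. If instead each vertex has a constant fraction of its edges inside its own community, then $\theta$ is of constant order for a fixed window. Merging persists in this regime, at every critical point that improves appreciably on the zero embedding.

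**Theorem 3.10 (Strong communities).** *For all $\gamma,\zeta>0$ there is $N$, independent of $K$, with the following property. If $\theta\le1-\gamma$ and $(x,y)$ is a critical point with $F(x,y)\le-\gamma$, then all but $\zeta K$ of the pairs $(x_k,y_k)$ belong to a set of $N$ points.*

The proof is in Appendix C. For each fixed $\theta$, the theorem covers all global minimizers. Indeed, take a centered $y\in\{0,\pm1\}^K$ with at most one zero, and $x=\theta y$. Hoeffding's lemma gives $F\le-\theta^2/3$.

### 3.4 Dimensions Three and Higher

Call an embedding *balanced* if $\mathbb Ey=0$ and $\mathbb Exx^\top=\mathbb Eyy^\top$. By the singular value decomposition, every matrix $(z_{kl})$ of rank at most $d$ with zero row sums has a balanced factorization. It is unique up to a common orthogonal map. By Lemma 3.2, $F$ attains its minimum.

**Theorem 3.11 (Spherical minimizers).** *For each $d\ge3$ there are $\kappa_d,c_d,C_d>0$ such that the following holds when $K\ge C_d$ and $K\theta\le\kappa_d$. There is $\beta=d\theta(1+O(\theta^2))$ such that every balanced minimizer of $F$ satisfies*
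$$
\big|x_k/\sqrt\beta-\xi_k\big|+\big|y_k/\sqrt\beta-\xi_k\big|\le C_d\exp\big(-c_dK^{1/(d-1)}\big)
$$
*for some unit vectors $\xi_1,\dots,\xi_K$. Every cap of angular radius $K^{-1/(d-1)}$ contains at most $C_d$ of the $\xi_k$, counted with multiplicity. Their empirical law tends to the uniform law as $K\to\infty$.*

*For the random graph, fix $R_0\ge1$ and minimize $\mathcal L$ over balanced embeddings with $|x_i|,|y_i|\le R_0$. With high probability, every such minimizer is within $o(1)$ in mean square of a block-constant balanced minimizer of $F$.*

By (1), the condition on $K\theta$ holds once $T\ge2(p-q)/(q\kappa_d)$. The proof is in Appendix D. It bounds $F$ from below by a one-particle potential plus a squared distance to the uniform law. The radial curvature of that potential is proportional to $1-2/d$, which is why the argument needs $d\ge3$.

## 4 Conclusion

We followed one-dimensional DeepWalk through its nonlinear phase and identified its limit. Training merges the communities that the initial phase separates, leaving at most seven clusters and a universal four-point law. From dimension three on, and for long windows, the minimizers instead spread the communities over a sphere at the optimal resolution. It would be useful to know how long the merging takes, whether gradient descent reaches the spherical minimizers, and which behavior occurs in the plane.

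## A Proofs From Section 3.1

### A.1 Proof of Lemma 3.1

Let $\overline P=\lambda\Pi+(1-\lambda)J/n$. By Chernoff's bound, with high probability every vertex has $1+O(\varepsilon)$ times its expected number of neighbors in every block. Hence $b_i=1+O(\varepsilon)$ and $\|(P-\overline P)\Pi\|_\infty=O(\varepsilon)$.

The matrix Bernstein inequality bounds the spectral deviation of the adjacency matrix by $O(\sqrt{np\log n})$. So $\|P-\overline P\|_2=O(\varepsilon)$. Now use
$$
\mathbf C=\operatorname{diag}(b)\sum_t\omega_tP^t,\qquad P^t-\overline P^t=\sum_{s<t}P^s(P-\overline P)\overline P^{\,t-1-s},\qquad \overline P\,\Pi=\Pi\overline P.
$$
These identities give $\|\mathbf E\|_2=O(\varepsilon)$ and $\|\mathbf E\Pi\|_\infty=O(\varepsilon)$. Since $\|\mathbf E\|_\infty=O(1)$, Riesz–Thorin interpolation gives the remaining bounds. ∎

### A.2 Proof of Theorem 3.3

Condition on Lemma 3.1. By Lemma 3.2, we can choose $R_0\ge2$ so that the conditions
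$$
F\le1,\qquad |\mathbb Ey|\le1,\qquad |\mathbb Ex^2-\mathbb Ey^2|\le1 \tag{10}
$$
force all entries of $(x,y)\in\mathbb R^{2K}$ to be at most $R_0-1$ in absolute value.

On the box $\mathcal B=\{\|w\|_\infty\le R_0+1\}$, all softmax probabilities are of order $1/n$. Therefore $\|\nabla\mathcal L\|_\infty\le C\|w\|_\infty$ and $\|\nabla^2\mathcal L\|_2\le C$ there. For small $\eta$, a step from $\|w_t\|_\infty\le R_0$ stays in $\mathcal B$, at most doubles $\|w_t\|_\infty$, and satisfies
$$
\mathcal L(w_{t+1})\le\mathcal L(w_t)-\tfrac\eta2|\nabla\mathcal L(w_t)|^2. \tag{11}
$$

**Step 1: spread inside the blocks.** In this step, let $\Lambda(s)=\log\mathbb E_je^{sy_j}$ and $H(s)=\mathbb E_ib_ie^{x_is-\Lambda(x_i)}$. The updates are
$$
x_i\leftarrow x_i-\eta b_i\Lambda'(x_i)+\eta(\mathbf Cy)_i,\qquad y_i\leftarrow y_i-\eta H'(y_i)+\eta(\mathbf Cx)_i .
$$
On $\mathcal B$, both $\Lambda''$ and $H''$ lie in $[c\sigma,C]$, where $\sigma=\min(\operatorname{Var}y,\mathbb Ex^2)$.

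Fix $r>2/\rho$. Let $S=\|x_i-x_{i'}\|_r+\|y_i-y_{i'}\|_r$, with averages over pairs in the same block. By Jensen's inequality, $\|x-\Pi x\|_r+\|y-\Pi y\|_r\le S$. The contribution of $\overline{\mathbf C}$ cancels within each pair. Splitting $\mathbf Ey=\mathbf E\Pi y+\mathbf E(y-\Pi y)$, and likewise for $x$, we obtain
$$
S_{t+1}\le(1-c\eta\sigma_t+C\eta\varepsilon^{2/r})S_t+C\eta\varepsilon. \tag{12}
$$
Since $S_0=O(\varepsilon)$, we have $S_t=O(\varepsilon\log^2n)$ for $\eta t\le\log^2n$, provided the earlier iterates are bounded by $R_0$. Consequently,
$$
\|w_t-\Pi w_t\|_\infty\le n^{1/r}S_t=o(1). \tag{13}
$$

Jensen's inequality also gives
$$\mathcal L\ge-x^\top\mathbf C(y-\mathbb Ey)\ge-2n\sqrt{\mathbb Ex^2\operatorname{Var}y}.$$
So once $\mathcal L\le-\gamma n$, the quantity $\sigma_t$ stays bounded below and (12) is a contraction. If this happens by time $\eta t=\log^2n$, then (13) holds for as long as the iterates remain bounded.

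**Step 2: boundedness.** Suppose that $w_0,\dots,w_{t-1}$ are bounded by $R_0$ and that (13) holds at time $t$. Then $\mathcal L(w_t)/n=F(\Pi w_t)+o(1)$. By (11) and Lemma 3.2, this lies between $-\log K-o(1)$ and $o(1)$.

Translation invariance implies that $\mathbb Ey$ is conserved. Scale invariance gives $\langle x,\nabla_x\mathcal L\rangle=\langle y,\nabla_y\mathcal L\rangle$. Hence, at time $t$,
$$
|\mathbb Ex^2-\mathbb Ey^2|\le o(1)+\frac{\eta^2}n\sum_{s<t}|\nabla\mathcal L(w_s)|^2\le2\eta\log K+o(1).
$$
For small $\eta$, the block averages satisfy (10), and so $\|w_t\|_\infty\le R_0$.

By induction, boundedness and (13) hold for $\eta t\le\log^2n$. They hold forever if the loss falls below $-\gamma n$ during that period.

**Step 3: leaving the origin.** Put $M=\mathbf C-b\mathbf 1^\top/n$ and $\mathcal M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. For $\|w\|_\infty\le1$, the softmax probabilities are $(1+O(\|w\|_\infty^2))/n$. Thus
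$$
\nabla\mathcal L=-\mathcal Mw+O(\|w\|_\infty^2|w|),\qquad \mathcal L=-\tfrac12w^\top\mathcal Mw+O(\|w\|_\infty^2|w|^2).
$$
We have $\|M-\theta(\Pi-J/n)\|_2=O(\varepsilon)$. So $\mathcal M$ has $K-1$ eigenvalues equal to $\theta+O(\varepsilon)$, and the others lie in $[-2,C\varepsilon]$. Split $w=u+v$ along these two spectral subspaces. Then
$$
\begin{aligned}
|u_{t+1}|&\ge(1+0.9\eta\theta)|u_t|-C\eta\|w_t\|_\infty^2|w_t|,\\
|v_{t+1}|&\le(1+C\eta\varepsilon)|v_t|+C\eta\|w_t\|_\infty^2|w_t|.
\end{aligned}
$$

By rotational symmetry, $|u_0|\ge n^{-4/3}$ with high probability. While $|u_t|\le2|v_t|$ and $\eta t\le\log^2n$, induction gives $|v_t|\le2n^{-2/3}$. The error terms are then $O(\eta n^{-2})$, so $|u_t|$ grows by a factor of at least $1+\eta\theta/2$ per step.

Once $|u_t|>2|v_t|$, this inequality and the same growth persist as long as $\|w_t\|_\infty\le2c_1$, for a small constant $c_1$. Therefore, at some time $\eta t=O(\log n)$, we have $\|w_t\|_\infty\in[c_1,2c_1]$ and $|u_t|>2|v_t|$. At that time (13) gives $|w_t|^2\ge c_1^2n/(2K)$, and
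$$\mathcal L(w_t)\le-\tfrac\theta4|w_t|^2\le-\gamma n,\qquad \gamma=\frac{\theta c_1^2}{8K}.$$

**Step 4: the limit.** The iterates are now bounded for all time. By (11) and Theorem E.1, they converge to a critical point.

Compose $\mathcal L$ coordinatewise with a fixed smooth, compactly supported function that is the identity on $[-R_0-1,R_0+1]$. This leaves the trajectory unchanged and bounds the Hessian globally, uniformly in $n$. By Theorem E.2, the limit is almost surely stable.

Restrict the first- and second-order conditions to block-constant directions. By Lemma 3.1 and (13), the block averages of the limit satisfy $\nabla F=o(1)$, $\nabla^2F\succeq-o(1)I$ and $F\le-\gamma+o(1)$. The function $F$ is fixed, and these averages lie in $[-R_0,R_0]^{2K}$. By compactness, they are within $o(1)$ of a stable point in this box with $F\le-\gamma$. ∎

## B Proofs From Section 3.2

We prove Lemma 3.5. Write $\Lambda_k=\Lambda(x_k)$ and $\chi(z)=(e^z-1)/z$, and introduce the probability weights $\nu_k=y_k^2/K$. Since $1\le R\le\sqrt K$, we have $\delta\le\kappa$ and $\theta R\to0$.

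**Step 1: the products $z_{kl}=x_ky_l$ are bounded.** By (2), $x_k$ and $y_k$ have the same sign. Convexity gives $\Lambda_k\le x_k\Lambda'(x_k)=\theta z_{kk}$. With $z=z_{kk}$ and $\theta\le1/2$,
$$
e^z-1-z\le\sum_l(e^{z_{kl}}-1-z_{kl})=K(e^{\Lambda_k}-1)\le\kappa ze^{z/2}.
$$
Hence $z_{kk}\le C$ and $\Lambda_k\le C\theta$. Equation (2) can be written as
$$
\mathbb E_l\big[y_l(e^{z_{kl}}-1)\big]=\theta y_ke^{\Lambda_k}.
$$
All terms on the left have the same sign. Keeping one with $|y_l|=R$ gives $1-e^{-|x_k|R}\le2\kappa|y_k|/R$. If $|y_k|\le R/(4\kappa)$, then $|x_k|R\le\log2$. Otherwise $|x_k|R\le4\kappa z_{kk}$. Thus all $|z_{kl}|\le C$.

The same equation now gives $x_k=\theta s_ky_k$, where $s_k\in[c,C]$ is defined by
$$
s_k\sum_l\nu_l\chi(z_{kl})=e^{\Lambda_k}=1+O(\theta). \tag{14}
$$
Since $\Lambda_k\le|x_k|R$, we get $|s_k-1|\le C|x_k|R\le C\theta R|y_k|$. This proves the second claim of the lemma. It also gives $\mathbb Ex=O(\theta^2R)$.

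It remains to show $\delta\to0$. As $\delta\le K\theta$, we may assume $K\to\infty$.

**Step 2: the factors $s_k$ are nearly equal.** We have $\Lambda_k\le C\theta^2y_k^2$, and so $\mathbb E_k|x_k|\Lambda_k=O(\theta^3R)$. Subtracting $\mathbb Ex$ from (3) therefore gives
$$
\mathbb E_k\big[x_k(e^{z_{kl}}-1)\big]=\theta x_l+O(\theta^3R).
$$
Put $\Gamma_{kl}=\nu_k\nu_ls_k^2\chi(z_{kl})$. Multiply the last equation by $y_l/(K\theta^2)$. Together with (14), this yields
$$
\sum_k\Gamma_{kl}=\nu_ls_l+O(\theta R|y_l|/K),\qquad \sum_l\Gamma_{kl}=\nu_ks_k(1+O(\theta)).
$$
Thus $\sum_{k,l}\Gamma_{kl}(s_k-s_l)=O(\theta R)$.

For $a=\theta y_ky_l\in[-\kappa,\kappa]$, the derivative of $s\mapsto s^2\chi(sa)$ is $s\chi(sa)+se^{sa}$. It is bounded below by a positive constant on $[c,C]$. Symmetrizing in $k$ and $l$, we obtain
$$
\sum_{k,l}\nu_k\nu_l(s_k-s_l)^2=O(\theta R)=o(1). \tag{15}
$$

**Step 3: stability.** Choose distinct $k,l$ with $|y_k|,|y_l|\le2$, and apply (4) with $\alpha=\theta$ and $\beta=1$. Since $|x_i|\le C\theta|y_i|$ and $\theta R\to0$, the quantities $\Lambda''(x_k)$, $\Lambda''(x_l)$, $KQ_{ik}$ and $KQ_{il}$ are all $1+o(1)$, uniformly in $i$. The last term in (4) is $O(\theta^2/K)$. Therefore
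$$
0\le\theta^2(1+o(1))+(1+o(1))\mathbb Ex^2-2\theta^2 .
$$
This says that $\sum_k\nu_ks_k^2\ge1-o(1)$. By (15), $\bar s=\sum_k\nu_ks_k$ is at least $1-o(1)$.

Average (14) against $\nu$, and use (15) to replace $s_k$ by $\bar s$:
$$
1+o(1)=\bar s\sum_{k,l}\nu_k\nu_l\chi(\bar s\theta y_ky_l)=\bar s\sum_{h\ge0}\frac{(\bar s\theta)^hm_{h+2}^2}{(h+1)!}\ge\bar s\Big(1+\frac{\bar s^2\theta^2m_4^2}6\Big).
$$
Hence $\theta m_4\to0$. Finally, $\delta^2=\theta^2R^4\le\theta^2Km_4\le\kappa\theta m_4\to0$. ∎

## C Proofs From Section 3.3

We prove Theorem 3.10. Take any sequence of critical points satisfying its hypotheses, with $\mathbb Ey=0$. It suffices to find a subsequence along which boundedly many values cover all but a $\zeta$ fraction of the communities. Constants may depend on $\gamma$ and on the subsequence.

**Step 1: a limit exists.** Put $z_k=x_ky_k\ge0$. Let $\tau_k$ be the fraction of indices $l$ with $y_l\ge y_k$ if $y_k\ge0$, and with $y_l\le y_k$ otherwise. At most a $2s$ fraction of the indices have $\tau_k\le s$. By (2) and convexity,
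$$
\tau_ke^{z_k}\le e^{\Lambda(x_k)}\le e^{\theta z_k},\qquad\text{so}\qquad \tau_k\le e^{-\gamma z_k}. \tag{16}
$$
Thus the $z_k$ have uniformly exponential tails. Also $\theta\,\mathbb Ez\ge-F\ge\gamma$. It follows that $\theta\ge c$, and that some index has $\tau_k\ge c$ and $z_k\in[c,C]$.

Rescale so that $y_k=1$ for this index. A constant fraction of the indices then have $y\ge1$ and $x\ge c$. By (16), $\mathbb Ey_-=\mathbb Ey_+\in[c,C]$. Jensen's inequality gives
$$e^{\Lambda(s)}\ge\mathbb Ee^{(sy)_+}-1\ge e^{c|s|}-1,$$
and so $|x_k|\le C(1+z_k)$ for every $k$. Thus $x$ has uniformly exponential tails and $y$ is tight. Pass to a subsequence on which $(x,y)$ converges in law to $(X,Y)$ and $\theta$ converges in $(0,1)$.

**Step 2: tails of $y$.** For $s\ge0$ we have $H'(s)\ge ce^{cs}-C$. By (3), $x_k\to\infty$ uniformly as $y_k\to\infty$. If $\Pr(X<0)>0$, the analogous statement holds on the left.

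Suppose instead that $X\ge0$. Then $\mathbb Ex\ge c$ eventually, while $H'(s)\le1/|s|$ for $s<0$. So (3) still gives $x_k\le-c$ whenever $y_k\le-C$. By (16), $y$ has uniformly exponential tails, and hence $\Lambda''\le C$ near zero. Since $\mathbb Ey_-\ge c$, a constant fraction of the indices have $y_k\le-c$. By (2), these have $x_k\le-c'$, a contradiction.

Therefore $|x_k|\to\infty$ uniformly as $|y_k|\to\infty$. By (16), the tails of $y$ are uniformly lighter than every exponential. Its moment generating functions converge locally uniformly on $\mathbb C$ to the entire function $M(s)=\mathbb Ee^{sY}$. The variable $Y$ is centered and nonconstant.

**Step 3: the limiting equation.** Let $a<0<b$ be the endpoints, possibly infinite, of the support of $Y$. Write $\theta_\infty$ for the limit of $\theta$, and set $\Lambda_\infty=\log M$ and $\psi_\infty=(\Lambda_\infty')^{-1}$. The interval $\mathcal J=(a/\theta_\infty,b/\theta_\infty)$ contains the support of $Y$. By the inverse function theorem, $\psi\to\psi_\infty$ uniformly on a complex neighborhood of each compact subinterval of $(a,b)$. In particular, $X=\psi_\infty(\theta_\infty Y)$.

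Fix a positive $s\in\mathcal J$. Choose $s'\in\mathcal J$ and $\alpha\in(0,1)$ with $s<\alpha s'$. If $y_k\le s'$, then $x_k\le C$, so $e^{x_ks-\Lambda(x_k)}$ is bounded. If $y_k>s'$, then (16) gives
$$e^{x_ks-\Lambda(x_k)}\le e^{\alpha(z_k-\Lambda(x_k))}\le\tau_k^{-\alpha},$$
which is uniformly integrable. Negative $s$ is handled in the same way. Hence $H$ converges to $H_\infty(s)=\mathbb Ee^{Xs-\Lambda_\infty(X)}$, locally uniformly on the strip over $\mathcal J$.

Each $y_k$ is a zero of $\theta\psi(\theta s)+(1-\theta)\mathbb Ex-H'(s)$. These functions converge, locally uniformly near $\mathcal J$, to
$$
G(s)=\theta_\infty\psi_\infty(\theta_\infty s)+(1-\theta_\infty)\mathbb EX-H_\infty'(s).
$$
If $G\not\equiv0$, Hurwitz's theorem bounds their number of zeros on each compact subinterval of $\mathcal J$. A large enough subinterval contains all but a $\zeta$ fraction of the $y_k$, as required.

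**Step 4: $G$ is not identically zero.** Suppose it is. If $b<\infty$, then $X$ is bounded above. So $H_\infty'$ stays bounded as $s\uparrow b/\theta_\infty$, whereas $\psi_\infty(\theta_\infty s)\to\infty$. Thus $b=\infty$, and likewise $a=-\infty$.

Now $H_\infty$ is entire, so $\psi_\infty$ extends to an entire function. It satisfies $\psi_\infty(M'(s)/M(s))=s$ away from the zeros of $M$. Near a zero of $M$, the function $M'/M$ would take every sufficiently large complex value. This would make $\psi_\infty$ bounded, and hence constant. So $M$ has no zeros, and $M'/M$ is entire and injective. It is therefore affine, and so is $H'_\infty$. But $H_\infty^{(4)}>0$, a contradiction. ∎

## D Proofs From Section 3.4

We prove Theorem 3.11. In Steps 1–4, constants depend only on $d$, and $\kappa=\kappa_d$ is sufficiently small.

**Step 1: a priori bounds.** For a balanced embedding, let $\Sigma=\mathbb Exx^\top$ and $N^2=\mathbb E_{k,l}z_{kl}^2=\|\Sigma\|_F^2$. Then $|x_k|^2,|y_k|^2\le K\operatorname{tr}\Sigma\le K\sqrt dN$.

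If $N\le1/(K\sqrt d)$, all $|z_{kl}|\le1$, and so $F\ge cN^2-\theta\sqrt dN$. For small $\kappa$, this is positive at $N=1/(K\sqrt d)$. Since $F$ is convex in $(z_{kl})$ and vanishes at zero, it is positive for all larger $N$. Every balanced minimizer therefore has $N\le C\theta$, which gives
$$
\mathbb E|x|^2=\mathbb E|y|^2\le C\theta,\qquad |x_k|^2,|y_k|^2\le C\kappa. \tag{17}
$$

**Step 2: a one-particle potential.** Let $\sigma$ be the uniform law on the unit sphere, and put
$$
U(s)=\int e^{\sqrt s\,\xi^{(1)}}d\sigma(\xi)=1+\frac s{2d}+\frac{s^2}{8d(d+2)}+\cdots,
$$
where $\xi^{(1)}$ is the first coordinate. Define $\beta$ by $2\beta U'(\beta^2)/U(\beta^2)=\theta$. Then $\beta=d\theta(1+O(\theta^2))\le1/K$. Set
$$
u(x)=U(\beta|x|^2),\qquad u_*=U(\beta^2),\qquad F_*=\log u_*-\theta\beta,
$$
$$
W(x,y)=\log u(x)+\frac{u(y)}{u_*}-1-\theta\langle x,y\rangle .
$$
Then $W-F_*=\frac\theta2|x-y|^2+f_1(|x|^2)+f_2(|y|^2)$, where
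$$
f_1(s)=\log\frac{U(\beta s)}{u_*}-\frac\theta2(s-\beta),\qquad f_2(s)=\frac{U(\beta s)}{u_*}-1-\frac\theta2(s-\beta).
$$
Both functions and their first derivatives vanish at $\beta$. On the range (17),
$$
f_2''=\frac{\beta^2(1+O(\kappa))}{4d(d+2)},\qquad f_1''=-\frac2d\cdot\frac{\beta^2(1+O(\kappa))}{4d(d+2)}.
$$
Write $a=|x|^2-\beta$ and $b=|y|^2-\beta$. We have $a^2\le\frac54b^2+5(a-b)^2$ and $(a-b)^2\le C\kappa|x-y|^2$. Since $\frac2d\cdot\frac54<1$ for $d\ge3$,
$$
W-F_*\ge cD,\qquad D:=\theta|x-y|^2+\theta^2(a^2+b^2). \tag{18}
$$

**Step 3: the interaction.** Let $\phi(x)=\bigoplus_{m\ge2}x^{\otimes m}/\sqrt{m!}$. In this Hilbert space,
$$\langle\phi(x),\phi(y)\rangle=e^{\langle x,y\rangle}-1-\langle x,y\rangle.$$
Put $\phi_*=\int\phi(\sqrt\beta\xi)\,d\sigma$ and $\Delta=\mathbb E\phi(y)-\phi_*$. Since $\mathbb Ey=0$,
$$
\mathbb E_le^{\langle x,y_l\rangle}=u(x)+\langle\phi(x),\Delta\rangle,\qquad \langle\phi_*,\Delta\rangle=\mathbb Eu(y)-u_* .
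$$
Let $\Xi=\mathbb E[\phi(x)/u(x)-\phi(y)/u_*]$. Using $\|\phi(x_k)\|\le C\kappa$ and $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, we obtain
$$
F\ge\mathbb EW+\big(u_*^{-1}-C\kappa^2\big)\|\Delta\|^2+\langle\Xi,\Delta\rangle\ge\mathbb EW+\tfrac14\|\Delta\|^2-\tfrac12\|\Xi\|^2 .
$$

To bound $\Xi$, first note that $\|\mathbb E\,\phi(x)(u(x)^{-1}-u_*^{-1})\|\le C\kappa\theta\,\mathbb E|a|$. Next, the degree-two component of $\mathbb E[\phi(x)-\phi(y)]$ vanishes by balance. The other components have total norm at most $C\,\mathbb E[(|x|^2+|y|^2)|x-y|]$. By Cauchy–Schwarz and (17), the square of this is at most $C\kappa\theta\,\mathbb E|x-y|^2$.

Thus $\|\Xi\|^2\le C\kappa\,\mathbb ED$. Combining this with (18), every balanced minimizer satisfies
$$
F-F_*\ge c\big(\mathbb ED+\|\Delta\|^2\big). \tag{19}
$$

**Step 4: comparison with a design.** By Theorem E.3, there is a spherical $t$-design with $K$ points, where $t=\lfloor cK^{1/(d-1)}\rfloor$. Place $x_k=y_k$ at these points, scaled by $\sqrt\beta$. The components of $\Delta$ of degree at most $t$ then vanish, so
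$$
\min F-F_*\le|\langle\mathbb E\phi(x),\Delta\rangle|\le2\sum_{m>t}\frac{\beta^m}{m!}\le\frac{C\beta^{t+1}}{(t+1)!}. \tag{20}
$$

Return to a minimizer, and set $\xi_k=y_k/|y_k|$. From (19), (20) and $K\le1/\beta$,
$$
|x_k/\sqrt\beta-\xi_k|+|y_k/\sqrt\beta-\xi_k|\le C\beta^{(t-4)/2}.
$$
This proves the first assertion. The bound on $\Delta$ shows that, for $m\le t$, the $m$th moment tensor of $y/\sqrt\beta$ is within $C\beta^{(t+1-m)/2}$ of that of $\sigma$. For large $K$, it follows that
$$
\Big\|\mathbb E_k\xi_k^{\otimes m}-\int\xi^{\otimes m}d\sigma\Big\|\le C\beta^{t/4}\qquad(m\le t/2). \tag{21}
$$
In particular, the empirical law tends to $\sigma$.

To count points in caps we use a localized polynomial, a standard device for spherical quadrature (cf. Reimer, 2000). Let $s=\lfloor t/(2d)\rfloor$, and define
$$
h(\cos\alpha)=\Big(\frac{\sin(s\alpha/2)}{s\sin(\alpha/2)}\Big)^{2d}.
$$
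This is a polynomial of degree at most $t/2$, with $0\le h\le1$ on $[-1,1]$. Expanding it in Chebyshev polynomials shows that its coefficients have absolute sum at most $C^t$. Moreover, $h(\cos\alpha)\ge c$ for $\alpha\le\pi/s$, and $h(\cos\alpha)\le(\pi/(s\alpha))^{2d}$ on $(0,\pi]$. For every unit vector $e$, (21) now gives
$$
\mathbb E_kh(\langle e,\xi_k\rangle)\le\int h(\langle e,\xi\rangle)\,d\sigma+C^t\beta^{t/4}\le Cs^{1-d}+C^tK^{-t/4}\le\frac CK .
$$
So every cap of radius $\pi/s$ contains $O_d(1)$ points. A cap of radius $K^{-1/(d-1)}$ is covered by $O_d(1)$ such caps.

**Step 5: the random graph.** Let $Z_{ij}=\langle x_i,y_j\rangle$. By Lemma 3.1, uniformly over the allowed embeddings, $\mathcal L/n$ is within $o(1)$ of
$$\ell(Z)=\mathbb E_i\log\mathbb E_je^{Z_{ij}}-\langle\overline{\mathbf C},Z\rangle/n.$$
On bounded matrices with zero row sums, $\ell$ is strongly convex in the mean-square norm. Its gradient at $\Pi Z\Pi$ is block-constant, and hence orthogonal to $Z-\Pi Z\Pi$. Therefore
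$$
\ell(Z)\ge\ell(\Pi Z\Pi)+c\,\mathbb E_{i,j}(Z-\Pi Z\Pi)_{ij}^2 .
$$
The matrix $\Pi Z\Pi$ has rank at most $d$, so $\ell(\Pi Z\Pi)\ge\min F$. By (17), balanced minimizers of $F$ are among the allowed embeddings. Hence, for a minimizer of $\mathcal L$, the last term is $o(1)$ and $\ell(\Pi Z\Pi)=\min F+o(1)$.

By compactness, $Z$ is within $o(1)$ in mean square of a block-constant minimizing matrix. The columns of the two balanced factorizations span a space of dimension at most $4d$. Compactness in that space, and uniqueness of balanced factorizations, show that the embeddings are also within $o(1)$ after an orthogonal map. ∎

## E Auxiliary Results

**Theorem E.1 (Absil et al., 2005).** *Let $f$ be real analytic and $w_{t+1}=w_t-\eta\nabla f(w_t)$. If the iterates are bounded and $f(w_t)-f(w_{t+1})\ge\frac\eta2|\nabla f(w_t)|^2$ for all $t$, then they converge to a single critical point.*

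**Theorem E.2 (Panageas and Piliouras, 2017).** *Let $f$ be twice continuously differentiable on $\mathbb R^m$, and let $\eta>0$ satisfy $\eta\sup\|\nabla^2f\|_2<1$. The initial points from which gradient descent converges to a critical point with a negative Hessian eigenvalue form a set of Lebesgue measure zero.*

**Theorem E.3 (Bondarenko et al., 2013).** *For each $d\ge2$ there is $C$ such that, for all $t\ge1$ and $K\ge Ct^{d-1}$, there is a spherical $t$-design with $K$ points in $S^{d-1}$. That is, the average over these points of every polynomial of degree at most $t$ equals its average over the sphere.*
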